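# Varying the Bag Size Makes Multiple-Instance Learning from Distributions Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

When the instances in all bags are independent draws from one distribution, multiple-instance learning reduces efficiently to learning with random label noise. When each bag has its own distribution, polynomial sample bounds are known, but no comparable reduction is. We give such a reduction. It requires that sample sizes vary independently of the bags, and that every bag yield a negative sample with probability at least $\gamma$. The bag distributions are otherwise arbitrary. If the sizes span a constant factor and take logarithmically many values, every class learnable with one-sided random noise, including rectangles, halfspaces and parities, is learnable in time polynomial in $1/\gamma$ and the usual parameters. The method extrapolates from the observed sizes to size one. We also determine how much variation is needed. For bags of size about $m$ and constant $\gamma$, it suffices to have $O(\log m/\log\log m)$ sizes with relative spread $1/\mathrm{polylog}(m)$. With asymptotically fewer sizes or smaller spread, conjunctions require superpolynomially many statistical queries on whole bags. If instance labels may be random, every algorithm then requires superpolynomially many bags.

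**Keywords:** multiple-instance learning, learning theory, label noise, statistical queries, extrapolation

## 1. Introduction

Supervised learning assumes that each example carries its own label, but labels are often collected for groups. A listener reports that a recording contains a bird's song without saying when it occurs. A laboratory reports that a pool of specimens is infected without saying which specimen is responsible. The multiple-instance (MI) setting describes such data as bags of instances, where a bag is positive exactly when one of its instances is (Dietterich et al., 1997).

The computational theory of this setting has two extremes. If all instances are independent and identically distributed (IID), every class learnable with one-sided random noise is efficiently learnable from bags (Blum and Kalai, 1998). If bags are arbitrary, learning even axis-parallel rectangles (APRs) is as hard as learning DNF formulae (Auer et al., 1998). The IID assumption is rarely plausible, since segments of one recording share a habitat and specimens in one pool share a clinic.

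Doran and Ray (2016) proposed treating each bag as its own distribution over instances. They showed that polynomially many examples suffice if every negative instance sometimes occurs in a negative bag. Their learner solves an optimization problem that is NP-hard for some classes, and they left efficient learnability unresolved. The obstacle is that a negative instance receives a positive bag label at an unknown rate, which depends on the bags in which it occurs.

We show that variation in bag size removes this obstacle. The probability of a wrong label is a smooth function of the sample size, and it vanishes at size one. One fixed linear combination of the observed sizes therefore cancels the label noise at all instances simultaneously, even when every observed bag is large. Our contributions are as follows:

1. We reduce MI learning from distributions, under the two conditions above, to learning with one-sided random noise in polynomial time (Theorem 1). To our knowledge, this is the first such reduction that places no restriction on how the feature distributions of different bags differ.
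2. We give corresponding reductions for agnostic learning and for statistical queries (Theorem 2). For constant $\gamma$ and constant spread, the overhead is subpolynomial.
3. We extend the reductions to random sub-bags of worst-case bags with few positive instances (Corollary 2).
4. We prove matching lower bounds on the number and spread of the sizes, against learners that see whole bags (Theorems 3 and 4). We also show that the condition of Doran and Ray does not alone permit efficient statistical query learning.

## 2. Bags of Varying Size

This section states the model, illustrates the main idea, and compares the assumptions with earlier ones.

### 2.1 The Generative Model

**Bags.** A bag $B$ is a distribution over labeled instances $(x,y)\in\mathcal X\times\{0,1\}$. Bags are drawn from an arbitrary distribution $D_{\mathcal B}$. Write $p(B)=\mathrm P_B[y=1]$. The process is *realizable* by a concept $f$ if $y=f(x)$ almost surely.

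**Instance Distribution.** Drawing a bag and then one labeled instance defines a marginal $D_{\mathcal X}$ and a regression function $\eta(x)=\mathrm P[y=1\mid x]$. The risk of a classifier is $R(h)=\mathrm P[h(x)\ne y]$.

**Samples.** A sample of size $m$ is generated by drawing a fresh bag $B$ and then $m$ independent labeled instances from $B$. The learner sees only $X=(x_1,\dots,x_m)$ and $Y=\max_i y_i$.

**Sizes.** Sizes lie in $[m_l,m_u]$ and are independent of the bags. Their *spread* is $\kappa=(m_u-m_l)/m_u$. We let the learner request any size in this range. A passive learner can do the same by waiting: if each size has probability at least $\rho$, a request costs at most $1/\rho$ samples in expectation.

**Saturation.** A bag that almost always yields positive samples says little about its instances. We exclude such bags.

**Definition 1 (Unsaturated process)** *A process is $\gamma$-unsaturated if almost every bag satisfies*
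$$(1-p(B))^{m_u}\ge\gamma. \tag{1}$$

Positive instances then have mass at most $\ln(1/\gamma)/m_u$. The accuracies of interest are therefore below $1/m_u$, which is also the scale needed to label bags.

### 2.2 An Example

Suppose $x_1$ is a negative instance from bag $B$, and let $v=(1-p(B))^{10}$. In samples of sizes 11, 21 and 31, it receives a negative label with probabilities $v$, $v^2$ and $v^3$. These depend on the bag. However,
$$3v-3v^2+v^3=1-(1-v)^3$$
depends on it much less. As $p(B)$ ranges over $[0,0.01]$, the value $v$ ranges from about $0.904$ to $1$, while the combination stays above $0.999$. More sizes give higher accuracy.

### 2.3 Relationship to Prior Models

The IID model is the case in which $D_{\mathcal B}$ is a point mass. Condition (1) then says only that negative samples are not too rare.

The model MI-GEN$(\gamma,\pi)$ of Doran and Ray (2016) gives each bag a label $F(B)$. Negative bags have no positive mass, positive bags have positive mass at least $\pi$, and $\mathrm P[F(B)=0\mid x]\ge\gamma$ for every negative instance $x$. Our model differs in three ways:

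- The observed label is their *empirical* bag label, which is the traditional MI label.
- Their variable sample sizes are required to be independent of the bags.
- The parameter $\gamma$ constrains each bag rather than each instance.

Theorem 4 shows that neither the variation in size nor the stronger form of $\gamma$ can simply be dropped.

## 3. Learning Efficiently from Bags of Varying Size

We first construct the extrapolation weights and then use them to relabel the data. Table 1 summarizes this section and the next.

Table 1: Summary of results. The last two rows concern constant $\gamma$, with the other parameters polynomial in $m=m_u$.

| Sizes | Realizable | Random instance labels |
|---|---|---|
| Constant spread, logarithmically many | Polynomial time (Theorem 1) | Polynomially many bags (Theorem 2) |
| Spread $(\ln m)^{-O(1)}$, order $\ln m/\ln\ln m$ many | Polynomially many queries (Theorem 2) | Polynomially many bags (Theorem 2) |
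| Spread $(\ln m)^{-\omega(1)}$, or $o(\ln m/\ln\ln m)$ many | Superpolynomially many queries (Theorem 4) | Superpolynomially many bags (Theorem 3) |

### 3.1 Extrapolating to Bags of Size One

Fix an integer $J$ with $1\le J\le m_u-m_l$. For $j=0,\dots,J$, define
$$m_j=m_l+j\left\lfloor\frac{m_u-m_l}{J}\right\rfloor,\qquad w_j=\prod_{i\ne j}\frac{m_i-1}{m_i-m_j}.$$
Also define
$$W=\sum_j|w_j|,\qquad \tau_J=\frac{(\ln(1/\gamma))^{J+1}}{(J+1)!}\le\left(\frac{e\ln(1/\gamma)}{J+1}\right)^{J+1}.$$
The cost of extrapolation will be $W$, and its bias will be $\tau_J$.

**Lemma 1** *The weights have the following properties.*

*(a) $\sum_j w_j\,q(m_j-1)=q(0)$ for every polynomial $q$ of degree at most $J$.*

*(b) $1\le W\le(4e/\kappa)^J$.*

*(c) For every $\lambda\ge0$,*
$$0\le 1-\sum_j w_je^{-\lambda(m_j-1)}\le\min\left\{1,\frac{(\lambda m_u)^{J+1}}{(J+1)!}\right\}.$$

**Proof** See Appendix A. ■

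Let $n_j(x)=\mathrm P[Y=0\mid x_1=x]$ for a sample of size $m_j$.

**Lemma 2** *For any process,*
$$\sum_jw_jn_j(x)=1-\eta(x)-\beta(x),$$
*where $0\le\beta(x)\le1-\eta(x)$. If a bag violates (1) with probability $\xi$, then $\mathrm E\beta\le\tau_J+\xi$.*

**Proof** The law of $(B,x_1,y_1)$ does not depend on the size, and the other instances are independent given $B$. Hence
$$n_j(x)=\mathrm E\big[(1-y_1)(1-p(B))^{m_j-1}\,\big|\, x_1=x\big].$$
The identity therefore holds with $\beta(x)=\mathrm E[(1-y_1)b(B)\mid x_1=x]$, where
$$b(B)=1-\sum_jw_j(1-p(B))^{m_j-1}.$$
Bags with $p(B)=1$ contribute nothing. For the others, apply Lemma 1(c) with $\lambda=-\ln(1-p(B))$. It gives $b(B)\in[0,1]$ always, and $b(B)\le\tau_J$ under (1). ■

The cost grows exponentially in $J$, but the bias decays factorially. We can therefore make the bias smaller than any fixed power of $1/W$. This is what allows an arbitrary polynomial-time learner to be used as a black box.

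### 3.2 Learning Accurate Instance and Bag Concepts

Let $n\ge2$ bound the description lengths of the instances and the target, and let $\epsilon,\delta\in(0,1)$.

**Definition 2 (Learning with one-sided noise)** *A class $\mathcal F$ is learnable with one-sided noise, with exponent $c\ge1$, if some algorithm does the following for every distribution and every $f\in\mathcal F$. It receives examples in which positive instances are labeled 1 and negative instances are labeled by independent fair coins. In time $(n/(\epsilon\delta))^c$, it outputs a hypothesis that, with probability at least $1-\delta$, has error at most $\epsilon$ with respect to $f$.*

Changing each label 1 to 0 with probability $1/3$ turns these examples into examples with ordinary classification noise of rate $1/3$. The definition therefore covers APRs and every efficiently statistical query learnable class (Kearns, 1998), as well as halfspaces (Blum et al., 1998). It also covers parities (Blum and Kalai, 1998).

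We produce such examples by repeating a *trial*, which selects one of the following actions.

- With probability $1/(W+1)$, draw a sample of any size and emit $(x_1,1)$.
- With probability $|w_j|/(W+1)$, draw a sample of size $m_j$. If $Y=1$, emit nothing. If $Y=0$, emit $(x_1,0)$ when $w_j>0$, and emit $(x_1,1)$ when $w_j<0$.

Thus a negative weight is implemented by deliberately mislabeling an instance known to be negative.

**Lemma 3** *Suppose the process is realizable by $f$. A trial emits an example with probability at least $1/(W+1)$. Given that it does, the example is within total variation distance $\mathrm E\beta$ of a one-sided noise example for $f$, under a distribution $D'\ge D_{\mathcal X}/(W+2)$.*

**Proof** Let $A^\pm(x)=\sum_j\max\{\pm w_j,0\}\,n_j(x)$. Multiply the emitted measure by $W+1$. Its density with respect to $D_{\mathcal X}$ is then $1+A^-(x)$ at label 1 and $A^+(x)$ at label 0. Its total mass lies in $[1,W+1]$.

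Add $\beta(x)$ to the density at label 0. If $f(x)=1$, then $A^\pm(x)=\beta(x)=0$, so the label is always 1. If $f(x)=0$, Lemma 2 gives $A^+(x)+\beta(x)=1+A^-(x)$, so the two labels are equally likely.

After normalization, the modified measure is thus a one-sided noise distribution. Before normalization, its marginal density is at least 1 and its mass is at most $W+2$. This gives the bound on $D'$. The added mass is at most an $\mathrm E\beta$ fraction of the total, which gives the bound on the distance. ■

**Theorem 1** *Let $\mathcal F$ be learnable with one-sided noise with exponent $c$. Fix $\kappa_0\in(0,1)$, and put $C=e^2(4e/\kappa_0)^c$. Suppose that*
$$\kappa\ge\kappa_0\qquad\text{and}\qquad m_u-m_l\ge\left\lceil C\ln\frac{n}{\epsilon\delta\gamma}\right\rceil.$$
*Then an algorithm with expected running time $\mathsf{poly}(n,m_u,\frac1\epsilon,\frac1\delta,\frac1\gamma)$ does the following. On every $\gamma$-unsaturated process realizable by a member of $\mathcal F$, it outputs $h$ with $R(h)\le\epsilon$ with probability at least $1-\delta$.*

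**Proof** Put $Q=n/(\epsilon\delta)$ and $J=\lceil C\ln(Q/\gamma)\rceil$. Run the given learner on the emitted examples, with accuracy $\epsilon/(W+2)$ and failure probability $\delta/2$. Its running time and its number of examples are at most
$$T=(6QW)^c\le Q^{4c}W^c.$$

Since $J\ge C\ln(1/\gamma)$, we have $\tau_J\le(e/C)^J$. By Lemma 1(b),
$$W^c\tau_J\le\big((4e/\kappa_0)^c\,e/C\big)^J=e^{-J}\le Q^{-C}.$$
Because $C\ge4c+1$, it follows that $T\tau_J\le1/Q\le\delta/2$.

By Lemmas 2 and 3, the learner's entire input is within distance $\delta/2$ of a valid input under $D'$. With probability at least $1-\delta$, its error under $D'$ is therefore at most $\epsilon/(W+2)$. In that event $R(h)\le\epsilon$.

The expected number of trials is at most $(W+1)T$. Finally, $W\le(4e/\kappa_0)^J$ is polynomial in $Q/\gamma$. ■

For fixed $\gamma$, the same calculation works with $J=O(\ln Q/\ln\ln Q)$. The overhead is then $W=Q^{o(1)}$.

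**Corollary 1** *Under the conditions of Theorem 1, APRs, halfspaces and parities are learnable in polynomial time. The bag classifier $\max_ih(x_i)$ has error at most $m\epsilon$ on samples of any size $m$.*

**Proof** These classes satisfy Definition 2. The second claim is a union bound over the instances, as in Lemma 1 of Doran and Ray (2016). ■

### 3.3 Learning without a Target Concept

A second relabeling rule preserves $D_{\mathcal X}$ and needs no realizability. It also tolerates saturated bags, whose probability enters the error without being multiplied by $W$.

A *statistical query* returns $\mathrm E\varphi(x,y)$ up to a given tolerance, for a function $\varphi$ with values in $[-1,1]$. A *bag query* specifies an available size and returns $\mathrm E\psi(X,Y)$ up to a given tolerance, where $\psi\in[-1,1]$ may be any function of the whole sample.

**Theorem 2** *Consider any process in which a bag violates (1) with probability at most $\xi$.*

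*(a) One sample can be converted into an example $(x,Z)$ with $x\sim D_{\mathcal X}$ such that, writing $\widetilde R(h)=\mathrm P[h(x)\ne Z]$, all classifiers $h,h'$ satisfy*
$$R(h)-R(h')\le(2W+1)\big(\widetilde R(h)-\widetilde R(h')\big)+2(\tau_J+\xi).$$
*In particular, with probability $1-\delta$, empirical risk minimization over $\mathcal F$ attains excess risk at most $\epsilon+2(\tau_J+\xi)$ from*
$$O\left(\frac{W^2}{\epsilon^2}\left(\mathrm{VC}(\mathcal F)+\ln\tfrac1\delta\right)\right)$$
*samples.*

*(b) Any statistical query can be answered to within $(2W+1)\tau+2(\tau_J+\xi)$ using $J+2$ bag queries of tolerance $\tau$.*

**Proof** For (a), choose $j$ with probability $|w_j|/W$ and draw a sample of size $m_j$. Set $x=x_1$ and $V=W\operatorname{sgn}(w_j)(1-Y)$. Let $Z=1$ with probability
$$\frac12+\frac{1/2-V}{2W+1}\in[0,1].$$
Lemma 2 gives $\mathrm E[V\mid x]=1-\eta(x)-\beta(x)$. Therefore
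$$(2W+1)\big(\widetilde R(h)-\widetilde R(h')\big)=\mathrm E[(h-h')(1-2\eta-2\beta)].$$
The right side equals $R(h)-R(h')-2\mathrm E[(h-h')\beta]$, which proves the inequality. The sample bound is the standard agnostic VC bound at accuracy $\epsilon/(2W+1)$.

For (b), put $\Delta(x)=\varphi(x,0)-\varphi(x,1)$, so that
$$\mathrm E\varphi(x,y)=\mathrm E\varphi(x,1)+\mathrm E[(1-\eta)\Delta].$$
The first term is one bag query. By Lemma 2, the second is within $2\mathrm E\beta$ of $\sum_jw_j\mathrm E[n_j\Delta]$. Each $\mathrm E[n_j\Delta]$ is twice the value of the bag query $(1-Y)\Delta(x_1)/2$ at size $m_j$. ■

### 3.4 Must Bags Be Distributions?

The reductions use the process only through the identity in Lemma 2. That identity can hold even when instances are arbitrarily dependent.

**Corollary 2** *Take any distribution over $r$-tuples of labeled instances, each with at most $k\ge1$ positives. Form a sample of size $m$ by drawing $m$ entries without replacement and labeling them by their maximum. If $m_u\le r$ and $m_u-m_l\ge k$, the reductions of Lemma 3 and Theorem 2 are exact with $J=k$. That is, $\beta=0$ and $W\le(4e/\kappa)^k$.*

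**Proof** Fix a tuple with $k'\le k$ positives, and suppose the first entry drawn is negative. The next $s$ entries are all negative with probability
$$\prod_{i=0}^{k'-1}\left(1-\frac{s}{r-1-i}\right).$$
This is a polynomial in $s$ of degree at most $J$, with value 1 at $s=0$. Lemma 1(a) gives $\beta=0$. ■

Learning thus takes polynomial time when $k=O(\ln n)$ and the spread is constant. If each tuple has at most one positive, the two sizes $r-1$ and $r$ suffice.

### 3.5 Relation to Prior Learnability Results

The closest result is that of Blum and Kalai (1998), from whom we take the strategy of reducing to one-sided noise. Their noise rate is constant because all bags share one distribution. In Doran and Ray (2016) the rate varies with the instance, and learning relies on the minimum one-sided disagreement rule of Simon (2012). Lemma 3 restores a constant rate.

Sabato and Tishby (2012) learn bag labels efficiently from arbitrary bags, given an efficient agnostic learner for the instance class. No such learner is known for APRs or halfspaces. Peng and Zhang (2019) estimate instance risk by treating the instances of negative bags as a sample of the negative class, which they need not be in our model. Delaigle and Hall (2012) study nonparametric regression from pools of individuals with similar covariates.

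The weights are those of classical Richardson extrapolation (Richardson and Gaunt, 1927). Extrapolation in a sampling or noise parameter also underlies the estimators of Good and Toulmin (1956) and Cook and Stefanski (1994).

## 4. How Much Must Sizes Vary?

Our algorithms use one instance from each sample, and one might hope that the other instances could substitute for variation in size. This section shows that they cannot. A quantity is *negligible* if it is $m^{-\omega(1)}$. We write $\|\mu\|$ for the total mass of $|\mu|$, and $\mu^s$ for the $s$-fold product of a measure.

### 4.1 Hiding the Positive Instances

**Definition 3 (Narrow sizes)** *A sequence of nonempty size sets $S_m\subseteq[m/2,m]$ is narrow if $S_m$ is covered by $K=K(m)$ subintervals of $[m/2,m]$, each of length at most $\kappa m$, where $\kappa=\kappa(m)\ge m^{-1/4}$ and*
$$\frac{\ln(1/\kappa)}{K\ln\ln m}\to\infty.$$

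A range with spread $(\ln m)^{-\omega(1)}$ is narrow. So is any set of $o(\ln m/\ln\ln m)$ sizes in $[m/2,m]$, and in particular a single size.

In the next lemma, the positive instances have distribution $P$. The observations reveal $P$ only through its difference from a signed measure $G$ of our choice. Each bag is uniform on a finite tuple, so a sample is obtained by drawing *positions* in that tuple with replacement.

**Lemma 4** *Fix narrow sizes $S_m$ and a constant $C_0$. Let $P$ and $N$ be distributions on a finite set. Let $G=(1+g)N$, where $|g|\le C_0$ and $\mathrm E_Ng=0$. For large $m$, there is a process whose bags are uniform on tuples of length $r=\lceil m^{3/2}\rceil$, with positives in the support of $P$ and negatives in the support of $N$, such that:*

*(a) The process is $1/10$-unsaturated for $m_u=m$.*

*(b) Up to negligible error, a labeled instance has measure $\bar pP$ at label 1 and $N-\bar pG$ at label 0, where $1/(3m)\le\bar p\le1/m$.*

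*(c) Take a sample of any size in $S_m$, condition on the positions drawn, and let $s$ be the number of distinct positions. Except with negligible probability over the positions, the following hold up to negligible error in $\|\cdot\|$:*

- *The $s$ instances have law $N^s+E_s$.*
- *Their measure on the event $Y=0$ is $\nu_sN^s$.*

*Here $\nu_s\in[0.6,0.81]$ does not depend on $P$, $N$ or $G$. The signed measure $E_s$ satisfies $\|E_s\|\le6m^{1/8}$, and it is a linear combination of product measures that each have a factor $P-G$.*

**Proof** See Appendix A. ■

The proof first builds a *signed* mixture of product distributions with the required cancellations. The components that must cancel are so close that the mixture is nonnegative outside a negligible set.

### 4.2 Lower Bounds

The first bound applies to all algorithms, regardless of running time.

**Theorem 3** *Let $S_m$ be narrow and $\mathcal X=\{0,1\}$. For large $m$, there are $1/10$-unsaturated processes indexed by $b\in\{0,1\}$ with the following properties. In process $b$, only the instance $b$ is ever positive, and*
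$$R(\mathbb 1[x=b])\le R(\mathbb 1[x\ne b])-\frac1{2m}.$$
*No algorithm using $\mathsf{poly}(m)$ samples with sizes in $S_m$ identifies a uniformly random $b$ with probability above $1/2+o(1)$.*

**Proof** Apply Lemma 4 with $N$ uniform and with $P=G$ the point mass at $b$. By (b), the two risks are $1/2-\bar p$ and $1/2+\bar p$, up to negligible error. Since $E_s=0$, part (c) shows that samples from the two processes are negligibly close at every size in $S_m$. The same then holds for polynomially many samples, even if their sizes are chosen adaptively. ■

These two classifiers have areas under the ROC curve of $3/4+o(1)$ and $1/4+o(1)$, counting ties as one half. Thus no algorithm with polynomially many samples ranks appreciably better than chance on both processes.

In the realizable case polynomially many samples suffice, and the obstacle is computational. We use the following bound. For a signed measure $\mu$ on $\{0,1\}^M$, put $\chi_A(e)=(-1)^{\sum_{i\in A}e_i}$ and $\hat\mu(A)=\sum_e\mu(e)\chi_A(e)$.

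**Lemma 5** *Let $M\le\sqrt n/2$, and suppose $\hat\mu(A)=0$ whenever $|A|\le d$. Let $I\in[n]^M$ and $\sigma\in\{0,1\}^n$ be uniform. For any $\varphi$ with values in $[-1,1]$, the function*
$$\Phi(\sigma)=\mathrm E_I\sum_e\mu(e)\,\varphi(I,\sigma_I\oplus e)$$
*satisfies $(\mathrm E_\sigma\Phi^2)^{1/2}\le2\|\mu\|(M/\sqrt n)^{d+1}$.*

**Proof** See Appendix A. ■

**Theorem 4** *Fix an integer $c\ge1$, and let $n=m^4$. Consider an algorithm that makes at most $m^c$ bag queries of tolerance $m^{-c}$, at sizes in $S_m$, and outputs a bag classifier. In each case below, there are a process realizable by a monotone conjunction on $2n$ variables and valid query answers for which, with probability $1-o(1)$, the classifier has error above $1/6$ at every size in $S_m$.*

*(a) The sizes $S_m$ are narrow, and the process is $1/10$-unsaturated.*

*(b) $S_m$ contains all sizes in $[m/2,m]$, and the process belongs to MI-GEN$(\gamma,\pi)$ for positive constants $\gamma,\pi$ that depend only on $c$.*

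Conjunctions are both APRs and halfspaces. By the union bound in Corollary 1, instance risk $1/(6m)$ is also unattainable.

**Proof** *The instances.* Let $d=2c$ and $k=2d+2$. An instance is a pair $(I,z)\in[n]^k\times\{0,1\}^k$. Given a secret $\sigma\in\{0,1\}^n$, its *pattern* is $e=z\oplus\sigma_I$, and it is positive exactly when $e=0$.

Encode the instance as the vector indexed by $[n]\times\{0,1\}$ that has zeros exactly at the coordinates $(I_t,z_t)$. The target is then the conjunction of the coordinates $(i,1-\sigma_i)$ for $i\in[n]$. Any query on encoded instances is also a query on the pairs. We always draw $I$ uniformly and independently of the pattern, so it suffices to specify measures on patterns.

Let $U$ be uniform on $\{0,1\}^k$, and let $P$ be the point mass at $0$. Define
$$\frac{dN}{dU}=1-\frac1k\sum_{t=1}^k\chi_{[k]\setminus\{t\}},\qquad \frac{dG}{dU}=(1-\chi_{[k]})\sum_{|A|\le d}\chi_A.$$
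The first density is $2|e|/k$ when $|e|$ is even, and $2-2|e|/k$ when $|e|$ is odd. Since $k$ is even, it vanishes at $e=0$ and is at least $2/k$ elsewhere. The second density also vanishes at $0$, and $G$ has mass 1. Hence $G=(1+g)N$, with $\mathrm E_Ng=0$ and $g$ bounded in terms of $d$. Moreover,
$$\hat N(A)=\hat U(A)\quad\text{and}\quad\hat G(A)=\hat P(A)=1\qquad\text{for }|A|\le d. \tag{2}$$

*Case (a).* Apply Lemma 4 to the patterns, and attach an independent $I$ to each entry of the tuple. Define a reference experiment that does not depend on $\sigma$. It draws the positions in the same way, places independent uniform instances at them, and sets $Y=0$ with probability $\nu_s$, independently of the instances.

Write a query as
$$\psi(X,1)+(1-Y)\big(\psi(X,0)-\psi(X,1)\big),$$
and condition on the positions. Up to negligible error, the two terms differ from their reference values by integrals against $N^s+E_s-U^s$ and $\nu_s(N^s-U^s)$, respectively. By (2), both measures have vanishing Fourier coefficients in all degrees up to $d$.

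Apply Lemma 5 with $M=ks\le km$, and average over the positions. For uniform $\sigma$, the root mean square difference between the query's true and reference values is
$$O\big(m^{1/8}(k/m)^{d+1}\big)+m^{-\omega(1)}\le m^{-d}. \tag{3}$$
In the reference experiment, every bag classifier has error at least $0.19-o(1)$.

*Case (b).* Use two equally likely bags: a positive bag with patterns from $U$, and a negative bag with patterns from $N$. This process belongs to MI-GEN$(2/(k+2),2^{-k})$. A sample from the positive bag has $Y=1$ except with negligible probability. For the reference experiment, use uniform instances and an independent fair label. Lemma 5, applied to $N^s-U^s$ with $s$ the sample size, again gives (3). Every classifier has reference error $1/2$.

*Conclusion.* Let the oracle return the reference value whenever that is a valid answer. Fix the algorithm's random bits and run it on reference values. This determines at most $m^c$ queries and one classifier, all independent of $\sigma$. Add at most $m$ queries, which measure the classifier's error at the sizes in $S_m$.

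By (3) and Markov's inequality, all these reference values are within $m^{-c}$ of the true values, except for a fraction at most $2m^c\cdot m^{2c-2d}=o(1)$ of the secrets. For every other secret, the algorithm outputs this classifier, and its error exceeds $1/6$. Averaging over the random bits gives a single secret with the stated property. ■

### 4.3 Discussion

The upper and lower bounds meet. Fix $\gamma$ and ask for accuracy $1/\mathsf{poly}(m)$. Then some $J=O(\ln m/\ln\ln m)$ makes $\tau_J$ small enough, and $W\le(4e/\kappa)^J$ is polynomial whenever $\kappa\ge(\ln m)^{-O(1)}$.

With such sizes, Theorem 2(a) solves the selection problem of Theorem 3 on every unsaturated process. Theorem 2(b), together with the conjunction learner of Kearns (1998), solves the learning problem of Theorem 4(a). For sizes in $[m/2,m]$, the required number of sizes is therefore determined up to a constant factor. The required spread is determined up to the exponent of $\ln m$.

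### 4.4 Relation to Prior Hardness Results

Instance-dependent noise is known to be hard for statistical queries (Chen et al., 2020; Diakonikolas and Kane, 2022). Those results concern independent examples, and they do not produce unsaturated bags whose labels are determined by their contents.

Our encoding of conjunctions and Lemma 5 follow the analysis of planted satisfiability by Feldman et al. (2018). Theorem 4(b) is essentially an application of that method. Signed mixtures are a known representation of finite exchangeable sequences (Kerns and Székely, 2006). The new ingredient is Lemma 4, which constructs such a mixture to hide the positives at all sizes of a narrow set at once.

## 5. Conclusion

For unsaturated bags, enough variation in sample size makes MI learning from arbitrary distributions no harder, up to polynomial factors, than learning with random noise. Without it, the statistical and statistical query lower bounds apply even to learners that use whole bags. This suggests that clip lengths or pool sizes should be randomized before labels are collected.

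Several questions remain. The exponent in Theorem 1 is large when $\gamma$ is small, and we have not optimized it. The reductions assume that size is independent of the bag, which may fail in observational data. Finally, the results do not settle the case of constant-size samples, where too few sizes are available for accurate extrapolation.

## Appendix A. Detailed Proofs

**Proof of Lemma 1** Put $s_j=m_j-1$. The $w_j$ are the values at $0$ of the Lagrange basis polynomials for the nodes $s_j$. This proves (a). Taking $q=1$ gives $W\ge1$.

The spacing $\Delta=\lfloor(m_u-m_l)/J\rfloor$ is at least $\kappa m_u/(2J)$. Hence
$$W\le\sum_{j=0}^J\frac{m_u^J}{\Delta^J\,j!\,(J-j)!}=\frac{(2m_u/\Delta)^J}{J!}\le(4e/\kappa)^J.$$

For (c), let $\phi(s)=e^{-\lambda s}$. The sum $\sum_jw_j\phi(s_j)$ is the value at $0$ of the interpolating polynomial of $\phi$. In Newton's form, this value is
$$\sum_{j=0}^J\phi[s_0,\dots,s_j]\prod_{i<j}(-s_i).$$
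The $j$th divided difference equals $\phi^{(j)}(t)/j!$ for some $t$, so every term is nonnegative. This gives the upper bound of 1. The interpolation remainder formula gives, for some $t\ge0$,
$$1-\sum_jw_j\phi(s_j)=\frac{\lambda^{J+1}e^{-\lambda t}}{(J+1)!}\prod_{i=0}^Js_i,$$
which proves the other two bounds. ■

**Proof of Lemma 4** For a Laurent polynomial, let $\|\cdot\|$ denote the sum of the absolute values of its coefficients. This norm is submultiplicative. All estimates are for large $m$.

*Step 1: A polynomial that nearly vanishes at the available sizes.* Choose a point $t_k$ in each of the $K$ covering intervals. Put
$$\ell=\left\lfloor\frac{\ln m}{10K\ln\ln m}\right\rfloor,\qquad J=K\ell,\qquad L=\lceil J\ln^2m\rceil,$$
$$\zeta=e^{-1/(Jm)},\qquad\theta_k=\zeta^{t_k}.$$
Narrowness implies that $\ell\to\infty$ and that $\kappa^\ell$ is negligible. Also $J^J\le m^{1/10}$ and $2^J=m^{o(1)}$. Since $t_k\ge m/2$, we have $\theta_k\le e^{-1/(2J)}$ and $1-\theta_k\ge1/(4J)$. Define
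$$q(u)=\prod_{k=1}^K\left(\frac{u-\theta_k}{1-\theta_k}\right)^{\ell},\qquad \tilde q(v)=\prod_{k=1}^K\left((1-\theta_k)\sum_{i=0}^{L-1}\theta_k^iv^{-i-1}\right)^{\ell}.$$
Then $\|q\|\le(8J)^J\le m^{1/8}$ and $\|\tilde q\|\le1$. Moreover,
$$q(v)\tilde q(v)=\prod_k(1-\theta_k^Lv^{-L})^\ell,\qquad\theta_k^L\le e^{-(\ln^2m)/2},$$
so $\|q\tilde q-1\|$ is negligible.

Call $s\in[0.49m,m]$ *typical* if it is within $2\kappa m$ of some $t_k$. For every $k$,
$$\frac{|\zeta^s-\theta_k|}{1-\theta_k}\le\frac{4|s-t_k|}{m}.$$
For typical $s$, it follows that $|q(\zeta^s)|\le4^J(2\kappa)^\ell$, which is negligible.

*Step 2: The mixture weights.* Let $\alpha(u)=(1+u+\dots+u^J)/(J+1)$, and define
$$a(u,v)=\alpha(u)+q(u)\tilde q(v)(1-\alpha(v))=\sum_{i=0}^J\sum_{j=0}^{JL}a_{ij}u^iv^{-j}.$$
Then $\|a\|\le3m^{1/8}$, and the following hold.

- (A) $a(u,1)=\alpha(u)$, so $\sum_ja_{ij}=1/(J+1)$ for each $i$.
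- (B) $a(v,v)-1=(q(v)\tilde q(v)-1)(1-\alpha(v))$ has negligible norm.
- (C) For typical $s$, the Laurent polynomial $a(\zeta^s,v)-\alpha(\zeta^s)$ has negligible norm.

*Step 3: A signed mixture.* Define
$$H(v)=G+v(N-G)=(1+(1-v)g)N.$$
We use this only for $v=\zeta^{i-j}$ with $0\le i\le J$ and $0\le j\le JL$. In that range $|1-v|\le2L/m$, so $H(v)$ is a probability distribution.

Let $Q_{ij}$ be the distribution on labeled instances with measure $(1-\zeta^i)P$ at label 1 and $\zeta^iH(\zeta^{-j})$ at label 0. Its marginal on instances is
$$H(\zeta^{i-j})+(1-\zeta^i)(P-G). \tag{4}$$
Define $\Pi=\sum_{i,j}a_{ij}Q_{ij}^r$. This signed measure on $r$-tuples has total mass $a(1,1)=1$.

*Step 4: The mixture is almost nonnegative.* Let $\mathcal T$ be the set of tuples satisfying
$$\Big|\sum_{t=1}^r(1-y_t)g(x_t)\Big|\le\sqrt r\ln m\qquad\text{and}\qquad\sum_{t=1}^ry_t\le\frac{2r}{m}.$$
Under each $Q_{ij}^r$, the first sum has mean at most $2rLC_0^2/m=o(\sqrt r)$ in absolute value. The second has mean at most $r/m$. By the Hoeffding and Chernoff bounds, $Q_{ij}^r(\mathcal T^c)$ is negligible, uniformly in $i$ and $j$. Hence $|\Pi|(\mathcal T^c)$ is negligible.

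The density of $Q_{ij}^r$ with respect to $Q_{i0}^r$ is
$$\rho_j=\prod_{t=1}^r\big(1+(1-\zeta^{-j})(1-y_t)g(x_t)\big).$$
On $\mathcal T$, the inequality $|\ln(1+z)-z|\le z^2$ for $|z|\le1/2$ gives
$$|\ln\rho_j|\le\frac{2L}{m}\sqrt r\ln m+r\left(\frac{2LC_0}{m}\right)^2=m^{-1/4+o(1)}.$$
By (A), for every $i$ and every tuple in $\mathcal T$,
$$\sum_ja_{ij}\rho_j\ge\frac1{J+1}-3m^{1/8}\,m^{-1/4+o(1)}>0.$$
Thus $\Pi$ is nonnegative on $\mathcal T$. Its normalized restriction $\Pi'$ to $\mathcal T$ is a probability distribution, and $\|\Pi'-\Pi\|$ is negligible.

The process draws a tuple from $\Pi'$ and takes the bag to be uniform on its entries. Every bag has $p(B)\le2/m$, and $(1-2/m)^m\ge1/10$. This proves (a). For the remaining claims, we may compute with $\Pi$ in place of $\Pi'$.

*Step 5: The observations.* One entry has measure $(1-\alpha(\zeta))P$ at label 1. At label 0, it has measure
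$$\alpha(\zeta)G+a(\zeta,\zeta)(N-G).$$
By (B) and $\zeta^{-JL}\le2$, the value $a(\zeta,\zeta)$ is negligibly close to 1. This proves (b), with $\bar p=1-\alpha(\zeta)=(1+o(1))/(2m)$.

The number of repeated draws of a position is dominated by a binomial variable with mean $m^2/r\le\sqrt m$. It is therefore at most $m^{3/4}\le\kappa m$ except with negligible probability, and in that event $s$ is typical.

The positions are independent of the tuple, so the $s$ distinct entries have measure $\sum_{i,j}a_{ij}Q_{ij}^s$. On the event $Y=0$, their measure is
$$\sum_{i,j}a_{ij}\zeta^{is}H(\zeta^{-j})^s.$$
By (C) and $H(1)=N$, this is negligibly close to $\nu_sN^s$, where $\nu_s=\alpha(\zeta^s)$. Convexity of the exponential gives
$$0.6\le e^{-1/2}\le\nu_s\le\frac{1+e^{-0.49}}2\le0.81.$$

Finally, by (4), the law of the instances is $\sum_{i,j}a_{ij}H(\zeta^{i-j})^s+E_s$, where
$$E_s=\sum_{i,j}a_{ij}\Big[\big(H(\zeta^{i-j})+(1-\zeta^i)(P-G)\big)^s-H(\zeta^{i-j})^s\Big].$$
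By (B), the first sum is negligibly close to $N^s$. Each bracket is a difference of probability distributions, so $\|E_s\|\le2\|a\|\le6m^{1/8}$. When a bracket is expanded, every surviving product has a factor $P-G$. This proves (c). ■

**Proof of Lemma 5** Expand $\varphi(I,z)=\sum_A\varphi_A(I)\chi_A(z)$, where $|\varphi_A|\le1$. Then
$$\Phi=\sum_{|A|>d}\hat\mu(A)\Phi_A,\qquad\Phi_A(\sigma)=\mathrm E_I[\varphi_A(I)\chi_A(\sigma_I)].$$
Let $|A|=a$, and write $\Phi_A^2$ using two independent copies of $I$. The expectation over $\sigma$ vanishes unless the $2a$ relevant indices can be grouped into equal pairs. There are $(2a-1)!!\le a^a$ pairings, so $\mathrm E_\sigma\Phi_A^2\le(a/n)^a$.

Using $|\hat\mu(A)|\le\|\mu\|$ and $a!\ge a^{a/2}$, we obtain
$$(\mathrm E_\sigma\Phi^2)^{1/2}\le\|\mu\|\sum_{a>d}\binom Ma\left(\frac an\right)^{a/2}\le\|\mu\|\sum_{a>d}\left(\frac M{\sqrt n}\right)^a\le2\|\mu\|\left(\frac M{\sqrt n}\right)^{d+1}.\qquad■$$
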